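\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\mL}{\mathscr L}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\al}{\alpha}
\newcommand{\vt}{\vartheta}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Asymptotic normality of the modified LRT for two high-dimensional covariance matrices under every alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Hu and Bai modified the likelihood ratio test (LRT) for the equality of two covariance matrices so that it applies whenever the dimension is below the total degrees of freedom. They found its null distribution when neither ratio of dimension to sample size tends to one, and left open its distribution under alternatives when the dimension exceeds both sample sizes. We prove that, in the proportional regime and under finite fourth moments, the statistic is asymptotically normal uniformly over all pairs of positive definite covariance matrices. Nothing is assumed about their eigenvalues or eigenvectors, and the dimension may equal either sample size. The centering and the variance are explicit. As consequences we obtain the power function of the test, and show that the test can be inconsistent against proportional covariance matrices. The lite version of the statistic is treated as well.
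\end{abstract}

\section{Introduction}

Pooling two multivariate samples usually presupposes that they share a covariance matrix. Given independent samples of sizes $N_1,N_2$ from $p$-dimensional populations with covariance matrices $\Sigma_1,\Sigma_2$, one therefore tests
\begin{equation}\label{hyp}
H_0:\ \Sigma_1=\Sigma_2\qquad\text{against}\qquad H_1:\ \Sigma_1\ne\Sigma_2 .
\end{equation}
Write $n_l=N_l-1$, $n=n_1+n_2$, $c_l=n_l/n$ and $y_l=p/n_l$. When $p$ is comparable with $n$, the work on the LRT for \eqref{hyp} that is closest to ours falls into three groups.
(i) \emph{Null distributions for $p$ below both sample sizes.} See \citet{BJYZ} and \citet{Dor}, and, for normal data with $y_l\to1$ allowed, \citet{JY}.
(ii) \emph{Null distributions for $p<n$.} \citet{ZHB} introduced the modified LRT studied here. Using the CLT for Beta matrices of \citet{BHPZ}, they proved its asymptotic normality under $H_0$ when $\lim y_1\ne1$ and $\lim y_2\neq1$.
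(iii) \emph{Alternatives.} The CLT of \citet{ZBY} for general Fisher matrices needs $\lim y_2<1$ and a bounded spectrum of $\Sigma_1\Sigma_2^{-1}$ with a limiting distribution. For non-Gaussian fourth moments it also assumes that certain further limits exist. \citet{HP} treat sums of separable models with commuting bounded factors and Gaussian fourth moments. For a pooled sample covariance matrix their test functions must be analytic at zero, which excludes the logarithm.

We use the model of \citet{ZHB}. The observations are
\[
z_j^{(l)}=A_lx_j^{(l)}+\mu_l,\qquad j=1,\dots,N_l,\quad l=1,2,
\]
where $A_l$ is any invertible real $p\times p$ matrix with $A_lA_l'=\Sigma_l$. All entries of all the $x_j^{(l)}$ are independent, and their law depends only on $l$. Put
\[
W_l=\sum_{j=1}^{N_l}(z_j^{(l)}-\bar z^{(l)})(z_j^{(l)}-\bar z^{(l)})',
\]
and let $\lambda_i$ be the eigenvalues of the Beta matrix $W_1(W_1+W_2)^{-1}$. The modified LRT and its lite version are
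\[
\mL=\sum_{\lambda_i\in(0,1)}\{c_1\log\lambda_i+c_2\log(1-\lambda_i)\},\qquad
\tilde\mL=\sum_{\lambda_i\in(0,1)}\log\lambda_i .
\]
Both are set to zero if $W_1+W_2$ is singular, an event whose probability will be shown to vanish.

We remove from Theorem 2.1 of \citet{ZHB} both the null hypothesis and the conditions $\lim y_l\ne1$, and add no assumption in their place. This solves the problem posed for $\mL$ in their Remark 2.6. In this generality the $\lambda_i$ can come arbitrarily close to $0$ and $1$, so the usual contour integrals are unavailable. We study $\log\det(tW_1+W_2)$ directly, uniformly in $t>0$.

Several ideas in the proof have earlier sources. Martingale proofs of logarithmic laws for a single matrix with independent entries are due to \citet{Gir}, \citet{NV}, \citet{BPZ} and \citet{WHP}; see \citet{LSSX} for recent progress. Variances of the form $-\log\det(I-T)$ appear in \citet{HLN}. Exchanging observations one at a time for a deterministic ridge is in the spirit of \citet{CM}. Expected determinants of rank-one updates are computed as in \citet{MSS}. The comparison \eqref{sand} below is of the kind known for conditioned Bernoulli variables \citep{Haj,Dar}.

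Section 2 states the results, Section 3 applies them to proportional covariance matrices, and Section 4 discusses their scope. The proofs are in the appendix.

\section{Main results}

We begin with notation. Let $G=A_2^{-1}A_1$, and let $\tau_1,\dots,\tau_p$ be the eigenvalues of $G'G$, which are those of $\Sigma_1\Sigma_2^{-1}$. For $\theta\in[0,\infty]$, with values at $\infty$ understood as limits, put
\begin{gather*}
\pi_i(\theta)=\frac{\theta\tau_i}{1+\theta\tau_i},\qquad k(\theta)=\sum_{i=1}^p\pi_i(\theta),\\
b_1(\theta)=n_1-k(\theta),\qquad b_2(\theta)=n_2-p+k(\theta),\\
P_1(\theta)=I-(I+\theta G'G)^{-1},\qquad P_2(\theta)=(I+\theta GG')^{-1}.
\end{gather*}
Define $\theta_2<\theta_0<\theta_1$ by
\[
k(\theta_1)=\min\{p,n_1\},\qquad k(\theta_2)=(p-n_2)_+,\qquad \theta_0\,b_2(\theta_0)=b_1(\theta_0),
\]
and write $k_\al=k(\theta_\al)$ for $\al=0,1,2$. These points exist and are unique, because $k$ is strictly increasing and $\theta b_2/b_1$ is an increasing bijection from $(\theta_2,\theta_1)$ onto $(0,\infty)$.

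We make two assumptions, and limits are taken as $n\to\infty$.
\begin{itemize}
\item (Moments Assumption) The entries of $x_j^{(l)}$ have mean $0$, variance $1$ and fourth moment $3+\Delta_l<\infty$.
\item (Dimensions Assumption) $\min\{p,n_1,n_2,n-p\}\ge\varepsilon n$ for a fixed $\varepsilon>0$.
\end{itemize}
The minimum in the second assumption equals $k_1-k_2$.

Let $\mathsf h(x)=-x\log x-(1-x)\log(1-x)$, with $0\log0=0$, and let $\circ$ denote the Hadamard product. For $\theta_2\le\vt\le\theta\le\theta_1$ set
\begin{align*}
K(\theta,\vt)=K(\vt,\theta)&=\frac1n+\frac{b_1(\vt)b_2(\theta)+(n-p)\sum_i\pi_i(\vt)\{1-\pi_i(\theta)\}}{n_1n_2},\\
\Lambda(\theta,\vt)=\Lambda(\vt,\theta)&=\sum_{l=1}^2\frac{\Delta_l}{n_l}\tr\{P_l(\theta)\circ P_l(\vt)\},\\
F(\theta)&=\sum_{i=1}^p\{\pi_i(\theta)\log\tau_i+\mathsf h(\pi_i(\theta))\}-\sum_{l=1}^2b_l(\theta)\log b_l(\theta).
\end{align*}
Finally, let $\Phi$ be the standard normal distribution function, and put
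\[
m(\theta)=F(\theta)+\tfrac12\log K(\theta,\theta)-\tfrac12\Lambda(\theta,\theta),\qquad V=-2\log K+\Lambda .
\]

\begin{theorem}\label{th1}
Let $(w_0,w_1,w_2)=(-1,c_1,c_2)$ and
\begin{equation}\label{mnu}
m_n=\sum_{\al=0}^2w_\al m(\theta_\al),\qquad
\nu_n^2=\sum_{\al,\beta=0}^2w_\al w_\beta V(\theta_\al,\theta_\beta).
\end{equation}
Under the Moments and Dimensions Assumptions,
\[
\sup_{A_1,A_2}\ \sup_{x\in\mathbb R}\ \Big|\P\Big(\frac{\mL-m_n}{\nu_n}\le x\Big)-\Phi(x)\Big|\longrightarrow0,
\]
where $A_1,A_2$ range over all invertible $p\times p$ matrices. Moreover $c\le\nu_n^2\le C\log n$ for large $n$, with $c,C>0$ independent of $A_1,A_2$.
\end{theorem}

Under $H_0$ we have $k_0=c_1p$, $\pi_i(\theta_\al)=k_\al/p$ and $P_1(\theta_\al)=I-P_2(\theta_\al)=(k_\al/p)I$. The null values $m_n^0,\nu_n^0$ of $m_n,\nu_n$ are thus elementary functions of $p,n_1,n_2,\Delta_1,\Delta_2$. At the dimensions that were previously excluded, the fourth moments drop out.

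\begin{corollary}\label{cor1}
Put $\varrho_l=(1+|n_l-p|)/n$. If the two assumptions and $H_0$ hold, and $\min\{\varrho_1,\varrho_2\}\to0$, then
\[
\frac{\mL-\sum_\al w_\al F(\theta_\al)-\frac12(c_1\log\varrho_1+c_2\log\varrho_2)}
{(-2c_1^2\log\varrho_1-2c_2^2\log\varrho_2)^{1/2}}\stackrel{D}{\to}N(0,1).
\]
\end{corollary}

The power function follows at once from Theorem \ref{th1}.

\begin{corollary}\label{cor2}
Fix $z>0$ and reject $H_0$ when $|\mL-m_n^0|>z\nu_n^0$. Under the two assumptions, and uniformly in $A_1,A_2$, the rejection probability is
\[
\Phi\Big(\frac{m_n-m_n^0-z\nu_n^0}{\nu_n}\Big)+\Phi\Big(\frac{m_n^0-m_n-z\nu_n^0}{\nu_n}\Big)+o(1).
\]
\end{corollary}

\begin{remark}
Theorem 2.1 of \citet{ZHB} is the case where $H_0$ holds and $y_1,y_2$ have finite limits different from $1$. There $m_n^0$ and $\nu_n^0$ agree with their centering and scaling up to $o(1)$.
\end{remark}

\begin{remark}
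Under alternatives the variance can diverge although $y_1,y_2$ stay away from $1$. Suppose that $p-n_1$ is of order $n$, that $n_1$ of the $\tau_i$ equal $n$, and that the others equal $1/n$. Then \eqref{nusum} below shows that $\nu_n^2$ is of order $\log n$.
\end{remark}

We turn to the lite statistic.

\begin{theorem}\label{th2}
Define $\tilde m_n,\tilde\nu_n$ by \eqref{mnu} with $(w_0,w_1,w_2)=(-1,1,0)$, and fix $\varepsilon'>0$. The conclusions of Theorem \ref{th1} hold for $\tilde\mL,\tilde m_n,\tilde\nu_n$, uniformly over the invertible $A_1,A_2$ with $k_1-k_0\ge\varepsilon'n$.
\end{theorem}

\begin{remark}
The last condition holds for some $\varepsilon'$ whenever $\max_i\tau_i\le M$ with $M$ fixed, however small $\min_i\tau_i$ is. Indeed $k_0/(p-k_0)\le M\theta_0$ then gives
$(k_0-k_2)^2\le k_0b_2(\theta_0)\le M(p-k_0)b_1(\theta_0)\le Mn(k_1-k_0)$.
\end{remark}

\section{An example}

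Consider the alternatives $A_1=\sqrt\tau A_2$, so that $\Sigma_1=\tau\Sigma_2$. In Table 1 of \citet{ZHB}, at $(n_1,n_2,p)=(35,25,30)$, the simulated power of the modified LRT falls from $0.109$ to $0.075$ as $\tau$ moves away from $1$. Such a loss of power persists in the limit.

\begin{proposition}\label{prop}
Let the two assumptions hold. Suppose that $y_l\to\gamma_l\ne1$ for $l=1,2$, where $\gamma_1\ne\gamma_2$ and $\max\{\gamma_1,\gamma_2\}>1$. Then there are numbers $\tau_{(n)}\to\tau_*\in(0,\infty)\setminus\{1\}$ such that the power of the test in Corollary \ref{cor2} at $A_1=\tau_{(n)}^{1/2}A_2$ stays bounded away from one.
\end{proposition}

Thus, with unequal sample sizes and a dimension above the smaller one, the test can miss a change of all $p$ variances by a factor bounded away from one.

\section{Conclusion and discussion}

A single normal approximation describes the modified LRT for all population covariance matrices and all proportional dimensions with $p/n$ bounded away from one. It gives both the size and the power of the test. The regimes $p/n\to0$, $p/n\to1$ and $n_l/n\to0$ are not covered. Neither is the lite statistic when $k_1-k_0=o(n)$. Corollary \ref{cor2} takes $\Delta_1,\Delta_2$ as known, and we have not studied their estimation under alternatives.

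\appendix
\section{Appendix}

To obtain uniformity it suffices to treat an arbitrary sequence of pairs $(A_1,A_2)$, and we may pass to subsequences. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the spectral, Frobenius and trace norms. We write $\E_j$ for expectation given the first $j$ observations. An $O_P$ or $o_P$ remainder may be infinite on an event of vanishing probability.

We use the martingale CLT in the following form \citep[Corollary 3.1 and Theorem 2.23]{HH}. Suppose that an array of martingale differences $\xi_j$ satisfies the conditional Lindeberg condition, and that the sum of its conditional variances tends in probability to a constant $\sigma^2$. Then $\sum\xi_j\stackrel{D}{\to}N(0,\sigma^2)$, while $\sum\xi_j^2\to\sigma^2$ and $\max|\xi_j|\to0$ in probability.

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

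For $t>0$ let $\theta=\theta(t)\in(\theta_2,\theta_1)$ solve $\theta b_2(\theta)=tb_1(\theta)$. Put
\begin{gather*}
Z(t)=\log\det(tW_1+W_2)-k(\theta)\log t-m(\theta)-c_*,\\
c_*=\log\det\Sigma_2+n_1\log n_1+n_2\log n_2-p .
\end{gather*}
The identity $\log(1+\theta\tau_i)=\pi_i\log(\theta\tau_i)+\mathsf h(\pi_i)$ gives
\begin{equation}\label{free}
k(\theta)\log t+F(\theta)+c_*=\log\det(tb_1\Sigma_1+b_2\Sigma_2)+\sum_l\{n_l\log(n_l/b_l)+b_l-n_l\}.
\end{equation}
The size of the fluctuations is governed by
\[
\kappa_l(\theta)=1+b_l(\theta)+s(\theta)\in[1,N_l],\qquad s(\theta)=\sum_i\pi_i(\theta)\{1-\pi_i(\theta)\}.
\]
The next two lemmas are the main tools. The first is precise, but needs $\kappa_1,\kappa_2$ to be of order $n$. The second always applies, at the price of a bounded error.

\begin{lemma}\label{reg}
Let $t_\al>0$ be finitely many sequences with $\kappa_l(\theta(t_\al))\ge cn$ for all $l,\al$. If the $w_\al$ are bounded and $\sum w_\al w_\beta V(\theta(t_\al),\theta(t_\beta))\to\nu^2$, then $\sum w_\al Z(t_\al)\stackrel{D}{\to}N(0,\nu^2)$.
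\end{lemma}

\begin{lemma}\label{crit}
For $l=1,2$ and $0\le j<N_l$ there is a function $\zeta_{lj}$ of the first $j+1$ observations of sample $l$, not depending on $t$, with the following properties. Writing $r=N_l-j$, we have $\E_j\zeta_{lj}=0$, $\E_j\zeta_{lj}^2\le2/r$ and $\E\zeta_{lj}^4\le C/r^2$. For every sequence $t>0$, with $\kappa_l=\kappa_l(\theta(t))$,
\[
Z(t)=\sum_{l=1}^2\sum_{j:\,r\ge\kappa_l}\zeta_{lj}+O_P(1),\qquad
\sum_{j:\,r\ge\kappa_l}\E\big|\E_j\zeta_{lj}^2-2/r\big|\le C .
\]
\end{lemma}

We also need two deterministic facts about $K$. Let $\vt\le\theta$ and $\varsigma=\sum_i\pi_i(\vt)\{1-\pi_i(\theta)\}$. Both $s(\theta)$ and $s(\vt)$ lie between $\varsigma$ and $\varsigma+k(\theta)-k(\vt)$, and $k(\theta)-k(\vt)\le\min\{b_1(\vt),b_2(\theta)\}$. Hence
\[
\max\{\kappa_1(\theta),\kappa_1(\vt)\}\asymp1+b_1(\vt)+\varsigma,\qquad
\max\{\kappa_2(\theta),\kappa_2(\vt)\}\asymp1+b_2(\theta)+\varsigma .
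\]
Since $b_1(\vt)+b_2(\theta)\ge n-p$, one of $b_1(\vt),b_2(\theta)$ is of order $n$. This proves the first fact,
\begin{equation}\label{Kord}
K(\theta,\vt)\asymp\prod_{l=1}^2\frac{\max\{\kappa_l(\theta),\kappa_l(\vt)\}}n .
\end{equation}
For the second, put $\pi_{i1}=\pi_i$ and $\pi_{i2}=1-\pi_i$, and define a $2\times2$ matrix $T(\theta,\vt)\succeq0$ by
\[
T_{lm}(\theta,\vt)=(n_ln_m)^{-1/2}\sum_i\{\pi_{il}(\theta)\pi_{im}(\theta)\pi_{il}(\vt)\pi_{im}(\vt)\}^{1/2}.
\]
We have $n_1(1-T_{11})=b_1(\vt)+\varsigma$ and $n_2(1-T_{22})=b_2(\theta)+\varsigma$. The ratio of $\pi_{i1}(\vt)\pi_{i2}(\theta)$ to $\pi_{i1}(\theta)\pi_{i2}(\vt)$ does not depend on $i$, so $n_1n_2T_{12}^2=\varsigma\{\varsigma+k(\theta)-k(\vt)\}$. Therefore
\begin{equation}\label{KT}
K=n^{-1}+\det(I-T).
\end{equation}
Suppose that $\kappa_1,\kappa_2\ge cn$ at both $\theta$ and $\vt$. Then $I-T(\theta,\theta)\preceq I$ has a nonnegative diagonal and, by \eqref{Kord}, a determinant bounded below. So $\|T(\theta,\theta)\|\le1-c$, and likewise for $\vt$. Entrywise $0\le T(\theta,\vt)\le\{T(\theta,\theta)+T(\vt,\vt)\}/2$, and hence in this case
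\begin{equation}\label{Tnorm}
\|T(\theta,\vt)\|\le1-c .
\end{equation}

\begin{proof}[Reduction to determinants]
When $W_1+W_2$ is invertible,
\[
\det(tW_1+W_2)=\det(W_1+W_2)\prod_i(t\lambda_i+1-\lambda_i).
\]
As $W_l$ has rank at most $n_l$, the polynomial on the left contains only the powers $t^{k_2},\dots,t^{k_1}$. Let $D_l\ge0$ be the coefficient of $t^{k_l}$ for $l=1,2$, and let $D_0=\det(W_1+W_2)$. If all three are positive, then
\[
\prod_{\lambda_i>0}\lambda_i=D_1/D_0,\qquad \prod_{\lambda_i<1}(1-\lambda_i)=D_2/D_0 .
\]
Each of the two statistics then equals $\sum w_\al\log D_\al$ with its own weights.

For fixed $n$, the equation for $\theta(t)$ gives $k(\theta(t))=k_1+O(t^{-1/2})$ as $t\to\infty$, and $k(\theta(t))=k_2+O(t^{1/2})$ as $t\to0$. In these two limits $Z(t)$ therefore tends to $\log D_l-m(\theta_l)-c_*\in[-\infty,\infty)$, with $l=1$ and $l=2$ respectively.

Put $t_0=1$. Choose $t_1$ so large and $t_2$ so small, depending on $n$, that two conditions hold. First, replacing $\theta_\al$ by $\theta(t_\al)$ changes $k,\kappa_1,\kappa_2,V$ by $o(1)$. Second, outside an event of probability $1/n$, each $Z(t_l)$ is within $1/n$ of its limit if $D_l>0$, and is below $-n$ if $D_l=0$. Lemma \ref{crit} gives $Z(t_\al)=O_P(\sqrt{\log n})$, so $\P(D_0D_1D_2=0)\to0$. Since $\sum w_\al=0$, the centered statistic equals
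\[
\sum_\al w_\al Z(t_\al)+o_P(1).
\]
\end{proof}

Below, $\nu_n^2$ denotes the variance for either set of weights, and $\al$ runs over the indices with $w_\al\ne0$. The bound $\nu_n^2\le C\log n$ is clear. Along a subsequence, $\min_{l,\al}\kappa_l(\theta_\al)/n$ is either bounded below or tends to zero.

\begin{proof}[Proof when the minimum is bounded below]
By \eqref{Kord}, $\nu_n$ is bounded. In view of Lemma \ref{reg} it remains to bound $\nu_n$ below. By \eqref{KT} and \eqref{Tnorm},
\[
V=(2\tr T+\Lambda)+\sum_{j\ge2}\frac2j\tr T^j+O(n^{-1}).
\]
The kernel $2\tr T+\Lambda$ is nonnegative definite, because $n_lT_{ll}(\theta,\vt)=\tr P_l(\theta)P_l(\vt)$ and $\Delta_l\ge-2$. So is every $T_{lm}$, and so is $T_{11}(\theta,\vt)-k(\theta)k(\vt)/(pn_1)$ by the Cauchy--Schwarz inequality. Products of nonnegative definite kernels are nonnegative definite. Hence
\[
\nu_n^2\ge c\sum_{j=2,3}\Big\{\sum_\al w_\al(k_\al/n)^j\Big\}^2-o(1).
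\]
For $\tilde\mL$ the term $j=2$ is bounded below, since $k_1-k_0\ge\varepsilon'n$. For $\mL$, suppose that both terms vanish in the limit along a subsequence on which $c_l$ and $k_\al/n$ converge. Then a variable taking the value $\lim k_l/n$ with probability $\lim c_l$, $l=1,2$, has equal $L^2$ and $L^3$ norms. This is impossible, because $c_l\ge\varepsilon$ and $k_1-k_2\ge\varepsilon n$.
\end{proof}

\begin{proof}[Proof when the minimum tends to zero]
Let $a_{lr}$ be the sum of $w_\al$ over those $\al$ with $\kappa_l(\theta(t_\al))\le r$. By \eqref{Kord} and $\Lambda=O(1)$,
\begin{equation}\label{nusum}
\nu_n^2=\sum_{l=1}^2\sum_{r=1}^{N_l}\frac{2a_{lr}^2}r+O(1).
\end{equation}
Both $b_1(\theta_2)$ and $b_2(\theta_1)$ are at least $k_1-k_2$, and $b_1(\theta_0)\ge k_1-k_0$. So for $r\le cn$ the sum defining $a_{lr}$ omits at least one nonzero weight. It follows that $|a_{lr}|\ge\varepsilon$ whenever this sum is not empty. Thus $\nu_n\to\infty$.

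By Lemma \ref{crit}, $\sum w_\al Z(t_\al)=\sum_{l,j}a_{lr}\zeta_{lj}+O_P(1)$. Reveal the first sample and then the second. The sum on the right is a martingale. Its conditional variances add up to $\nu_n^2+O_P(1)$, and the fourth moments of its increments add up to $O(1)$. After division by $\nu_n$, the martingale CLT applies.
\end{proof}

\subsection{Quadratic forms}

To handle the sample means we append a constant coordinate. Let $d=p+1$ and $u=(x',1)'$, where $x$ is distributed as $x_1^{(l)}$. Then $\E uu'=I_d$. For a symmetric matrix $M$ put
\[
[M]=u'Mu-\tr M=[M]_{\rm d}+[M]_{\rm o},\qquad [M]_{\rm d}=\sum_{i\le p}M_{ii}(x_i^2-1).
\]

\begin{lemma}\label{qf}
The following hold uniformly in $p$ and in symmetric $M,\tilde M$.
\begin{itemize}
\item[(a)] $\E[M]_{\rm d}^2\le C\sum_iM_{ii}^2$, $\E[M]_{\rm o}^2=2\sum_{i\ne j}M_{ij}^2$ and $\E[M]_{\rm o}^4\le C\|M\|_F^4$. In particular $\E(g'u)^4\le C|g|^4$ for every vector $g$.
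\item[(b)] $\E[M][\tilde M]=2\tr M\tilde M+\Delta_l\tr(M\circ\tilde M)+O(\|M\|\|\tilde M\|_F+\|\tilde M\|\|M\|_F)$.
\item[(c)] The variables $[M]^2/\|M\|_F^2$ are uniformly integrable.
\item[(d)] If $M\succeq0$, then $\P([M]<-1/2)\le C\|M\|_F^4$.
\item[(e)] If $M\succeq0$, $\tr M\le1$ and $0<\delta\le1/2$, then
\[
\P(1+[M]<\delta)\le C\delta^{1/4}+C\delta^{-1/4}\max_iM_{ii}^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The second moments follow by expansion. The error in (b) is
\[
2\,\E x_1^3\sum_{i\le p}(M_{ii}\tilde M_{id}+\tilde M_{ii}M_{id})-(2+\Delta_l)M_{dd}\tilde M_{dd}.
\]
For the fourth moment, apply Burkholder's inequality to the outer and then the inner sum in $[M]_{\rm o}=2\sum_{i\le p}x_i(M_{id}+\sum_{j<i}M_{ij}x_j)$.

For (c), split $x_i^2-1$ into a bounded centered part and a centered part of arbitrarily small variance. Then $[M]/\|M\|_F$ is the sum of a term bounded in $L^4$ and a term small in $L^2$.

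For (d), Chernoff's bound and the inequality $e^{-y}\le1-y+y^2/2$, $y\ge0$, give $\P([M]_{\rm d}<-1/4)\le\exp(-c/\sum_iM_{ii}^2)$. The part $[M]_{\rm o}$ is controlled by its fourth moment.

In (e), if $\|M\|\le\delta^{1/2}$ then $\|M\|_F^4\le\delta$ and (d) applies. Otherwise a leading unit eigenvector $v$ satisfies $v_i^2\le\delta^{-1/2}M_{ii}$ and $1+[M]\ge\delta^{1/2}(v'u)^2$. The Berry--Esseen theorem gives $\P(|v'u|<\delta^{1/4})\le C\delta^{1/4}+C\max_i|v_i|$ when $v_d^2\le1/2$, and this bound is trivial otherwise.
\end{proof}

\subsection{Proof of Lemma \ref{reg}}

\emph{Step 1: an interpolation.}
Fix one of the $t=t_\al$, evaluate $b_l,P_l$ at $\theta(t)$, and put $\omega_l=b_l/N_l>0$. Define $(p+2)\times d$ matrices by
\[
L_1(x,s)=(\sqrt tA_1x,s,0),\qquad L_2(x,s)=(A_2x,0,s).
\]
List the $N=N_1+N_2$ augmented vectors as $u_1,\dots,u_N$, with $u_j$ from sample $l(j)$. Choose a deterministic order in which the number $r_l(j)$ of vectors of sample $l$ that come after $u_j$ is within $1$ of $(N-j)N_l/N$. Put $L=(\sqrt{\omega_1}L_1,\sqrt{\omega_2}L_2)$ and
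\[
H_j=\sum_{i\le j}L_{l(i)}u_iu_i'L_{l(i)}'+\sum_lr_l(j)\omega_lL_lL_l',\qquad Q_j=L'H_j^{-1}L .
\]
Taking a Schur complement in $H_N$, we find
\begin{equation}\label{ends}
\det H_N=N_1N_2\det(tW_1+W_2),\qquad \det H_0=b_1b_2\det(tb_1\Sigma_1+b_2\Sigma_2).
\end{equation}
Let $E_1,E_2$ project onto the two blocks of $\mathbb R^{2d}$. A superscript $\al$ indicates $t=t_\al$ and is often omitted. We follow the vectors $\epsilon_j\in\mathbb R^2$ and the symmetric $2\times2$ matrices $\Gamma_j$ given by
\[
(\epsilon_j^\al)_l=\omega_l^\al+\tr(E_lQ_j^\al)-1,\qquad (\Gamma_j^{\al\beta})_{lm}=\tr(E_lQ_j^\al E_mQ_j^\beta).
\]
The diagonal blocks of $Q_0$ are $(P_l\oplus1)/N_l$, so $\epsilon_0=0$. Its upper right block is $(\theta/N_1N_2)^{1/2}G'(I+\theta GG')^{-1}\oplus0$. It follows that $(N_lN_m)^{1/2}(\Gamma_0)_{lm}=T_{lm}+O(1/n)$.

Put
\[
J_j=I-\Gamma_0\diag\{N_1-r_1(j),N_2-r_2(j)\},\qquad \bar\Gamma_j=J_j^{-1}\Gamma_0 .
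\]
By \eqref{Tnorm}, $\|J_j^{\pm1}\|\le C$. The matrix $\bar\Gamma_j$ is symmetric and of size $O(1/n)$. If $e$ is the $l(j+1)$-th unit vector of $\mathbb R^2$, then
\begin{equation}\label{ric}
J_{j+1}=J_j(I-\bar\Gamma_jee'),\qquad \bar\Gamma_{j+1}=\bar\Gamma_j+\bar\Gamma_jee'\bar\Gamma_j+O(n^{-3}).
\end{equation}
Taking determinants in the first relation and using \eqref{KT} gives
\begin{equation}\label{sumG}
\sum_{j<N}e'\bar\Gamma_j^{\al\beta}e=-\log K(\theta(t_\al),\theta(t_\beta))+O(1/n).
\end{equation}

Let $\sigma$ be the first $j$ at which $|\epsilon_j^\al|>n^{-5/8}$ or $\|\Gamma_j^{\al\beta}-\bar\Gamma_j^{\al\beta}\|>n^{-9/8}$ for some $\al,\beta$. Put $\sigma=N$ if there is no such $j$. Step 2 shows inductively that $H_j\succ0$ for $j\le\sigma$. Since $\|Q_j^\al\|_F^2=\sum_{l,m}(\Gamma_j^{\al\al})_{lm}$ and $H_j\succeq\min_lr_l(j)\,LL'$, for $j<\sigma$ we have
\[
\|Q_j\|_F^2\le C/n,\qquad \|Q_j\|\le Cq_j,\qquad q_j:=\min\{n^{-1/2},(N-j)^{-1}\}.
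\]
Note that $\sum q_j\le C\log n$, $\sum q_j^2\le Cn^{-1/2}$ and $\sum q_j^4\le Cn^{-3/2}$.

\medskip\noindent\emph{Step 2: one exchange.}
Let $j<\sigma$ and drop the index $j$. Put $l=l(j+1)$ and $E=E_l$, and embed $u=u_{j+1}$ in block $l$ of $\mathbb R^{2d}$. Then
\[
H_{j+1}=H-LEL'+\omega_l^{-1}Luu'L',\qquad H-LEL'\succeq(1-\|Q\|)H\succ0 .
\]
Let $\check Q=L'(H-LEL')^{-1}L=Q+QEQ+QEQEQ+\cdots$. The Sherman--Morrison formula gives
\[
\delta Q:=Q_{j+1}-Q=\check Q-Q-Y,\qquad Y=\frac{\check Quu'\check Q}v,\qquad v=\omega_l+u'\check Qu .
\]
Here $0\le\tr Y\le Cq$, the conditional variance of $v$ is $O(1/n)$, and
\[
\bar v:=\E_jv=1+\epsilon_l+\Gamma^{\al\al}_{ll}+O(q/n).
\]
We write $\cR(a,b)$ for the sum of a martingale difference with conditional $L^2$ norm $O(a)$ and a term with conditional $L^1$ norm $O(b)$.

Let $M$ be known at time $j$, with $\|M\|\le1$. Put $U=u'\check QM\check Qu$ and $X=U/v-\E_jU/\bar v$. Then $|U/v|\le Cq$, and
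\[
\bar vX=(U-\E_jU)-(U/v)(v-\bar v),\qquad \bar v\,\E_jX=-\E_j\{X(v-\bar v)\}.
\]
By Lemma \ref{qf}(a), $\E_jX^2\le Cq^2/n$, and hence $|\E_jX|\le Cq/n$. The choice $M=I$ shows that $\E_j\tr Y\le C/n$. Both $\tr M(\check Q-Q)$ and $\E_jU$ equal $\tr(MQEQ)+O(q/n)$, and $1-1/\bar v=\epsilon_l+O(1/n)$. Therefore
\begin{equation}\label{step}
\tr(M\,\delta Q)=\epsilon_l\tr(MQEQ)+\cR(qn^{-1/2},q/n).
\end{equation}
With $M=E_1,E_2$ this reads
\begin{equation}\label{eps}
\epsilon_{j+1}^\al=(I+\Gamma^{\al\al}ee')\epsilon^\al+\cR(qn^{-1/2},q/n).
\end{equation}

The increment of $\Gamma_{km}^{\al\beta}$ has two terms linear in $\delta Q$. By \eqref{step}, applied to matrices of norm $O(q)$, they are $\cR(q^2n^{-1/2},qn^{-3/2})$. The remaining term is $\tr(E_k\,\delta Q^\al E_m\,\delta Q^\beta)$. We have $\|\check Q-Q\|\le Cq^2$ and $\|\check Q-Q\|_1\le C/n$. So, up to $O(q^2/n)$ in conditional $L^1$, this term equals
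\[
\tr(E_kY^\al E_mY^\beta)=g_kg_m,\qquad g_k=\frac{u'\check Q^\al E_k\check Q^\beta u}{(v^\al v^\beta)^{1/2}},\qquad |g_k|\le Cq .
\]
Now $g_k=u'\check Q^\al E_k\check Q^\beta u-g_k\{(v^\al v^\beta)^{1/2}-1\}$, and the expression in braces is at most $|v^\al-1|+|v^\beta-1|$ in absolute value. Thus $\E_j(g_k-\Gamma_{kl}^{\al\beta})^2\le Cq^2/n$. We conclude that
\begin{equation}\label{Gam}
\Gamma_{j+1}=\Gamma+\Gamma ee'\Gamma+\cR(q^2n^{-1/2},qn^{-3/2}).
\end{equation}

We also need the vector $\diag Q$ of diagonal entries, in Euclidean norm. Write
\[
\delta Q=(\check Q-Q-\check QE\check Q)-\check Q(uu'-E)\check Q+(v-1)Y .
\]
The first term has Frobenius norm $O(q/n)$. The second is centered, and
\[
\E_j\sum_i(\check Qu)_i^4\le C\|\check Q^2\|_F^2\le Cq^2/n .
\]
On $\{v\ge1/2\}$, this bound and the Cauchy--Schwarz inequality show that the diagonal of the third term is $O(q/n)$ in $L^1$. The event $\{v<1/2\}$ has conditional probability $O(1/n)$, and on it $\|(v-1)Y\|_F\le Cq$. Hence
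\begin{equation}\label{dg}
\diag\delta Q=\cR(qn^{-1/2},q/n).
\end{equation}

\medskip\noindent\emph{Step 3: removing the stopping time.}
By \eqref{ric} and \eqref{eps}, the increments of $J_j^{\al\al}\epsilon_j^\al$ are $\cR(qn^{-1/2},q/n+n^{-7/4})$. By \eqref{ric} and \eqref{Gam}, those of $J_j(\Gamma_j-\bar\Gamma_j)J_j'$ are $\cR(q^2n^{-1/2},qn^{-3/2}+n^{-9/4})$. Sum these relations and \eqref{dg}, and apply Doob's inequality:
\begin{gather*}
\max_{j\le\sigma}|\epsilon_j|=O_P(n^{-3/4}),\qquad
\max_{j\le\sigma}\|\Gamma_j-\bar\Gamma_j\|=O_P(n^{-5/4}),\\
\max_{j\le\sigma}|\diag(Q_j-Q_0)|=O_P(n^{-3/4}).
\end{gather*}
The first two bounds are of smaller order than the thresholds, so $\P(\sigma=N)\to1$.

\medskip\noindent\emph{Step 4: the mean and the variance.}
Put $\xi_j=v/\bar v-1$ for $j<\sigma$, and $\xi_j=0$ otherwise. For $j<\sigma$,
\begin{align*}
\log\frac{\det H_{j+1}}{\det H_j}&=\log\det(I-EQE)+\log(\bar v/\omega_l)+\log(1+\xi_j)\\
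&=\omega_l-1-\log\omega_l+\tfrac12\Gamma_{ll}^{\al\al}+\log(1+\xi_j)+O(n^{-5/4}+q/n),
\end{align*}
because the terms linear in $\epsilon_l$ cancel. By Lemma \ref{qf}(b),
\[
\E_j\xi_j^\al\xi_j^\beta=2\Gamma_{ll}^{\al\beta}+\Delta_l\tr(EQ^\al E\circ EQ^\beta E)+O(qn^{-1/2}).
\]
Step 3 and \eqref{sumG} now give $\sum_j\E_j\xi_j^\al\xi_j^\beta=V(\theta(t_\al),\theta(t_\beta))+o_P(1)$. These values of $V$ are bounded, so we may assume that they converge. Lemma \ref{qf}(c) gives the Lindeberg condition. In particular, $\sum\log(1+\xi_j)=\sum\xi_j-V(\theta,\theta)/2+o_P(1)$. Summing over $j$,
\[
\log\frac{\det H_N}{\det H_0}=\sum_lN_l(\omega_l-1-\log\omega_l)+\tfrac12\log K(\theta,\theta)-\tfrac12\Lambda(\theta,\theta)+\sum_j\xi_j+o_P(1).
\]
Finally,
\[
N_l(\omega_l-1-\log\omega_l)+\log(b_l/N_l)=n_l\log(n_l/b_l)+b_l-n_l+O(1/n).
\]
By \eqref{ends} and \eqref{free}, $Z(t_\al)=\sum_j\xi_j^\al+o_P(1)$. The martingale CLT completes the proof. \qed

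\subsection{A logarithmic law with an arbitrary shift}

This subsection concerns one sample only. We write $N$ for its size, $n=N-1$, $W=\sum_j(x_j-\bar x)(x_j-\bar x)'$ and $u_j=(x_j',1)'$. At time $j$ we put $r=N-j$, and brackets $[\,\cdot\,]$ are evaluated at $u_{j+1}$.

Let $\Omega\succeq0$ be a deterministic $p\times p$ matrix with eigenvalues $\chi_1\le\dots\le\chi_p$ and orthonormal eigenvectors $v_i$. Suppose that
\[
b+\sum_i\pi_i=n,\qquad \pi_i=\frac b{b+\chi_i},
\]
has a root $b>0$, as it does when $\Omega\succ0$. Put $\kappa=1+b+\sum_i\pi_i(1-\pi_i)\le N$ and
\[
\Psi(\Omega)=\min_{z>0}\{\log\det(\Omega+zI)+z-n\log z\}+n\log n-n .
\]
The minimum is attained at $z=b$.

For a subspace $\cU\subset\mathbb R^d$, let $\Pi_j^{\cU}$ be the projection onto $\cU\cap\{u_1,\dots,u_j\}^\perp$ if this space has dimension $\dim\cU-j$, and let $\Pi_j^{\cU}=0$ otherwise. Let $\mathcal V$ be spanned by the last coordinate vector and the $(v_i',0)'$ with $i\le\min\{p,n\}$. Put
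\[
\Pi_j=\Pi_j^{\mathcal V},\qquad \zeta_j=[\Pi_j/r]_{\rm o}.
\]
As $\tr\Pi_j\le r$, we have $\E_j\zeta_j^2\le2/r$ and $\E\zeta_j^4\le C/r^2$.

\begin{lemma}\label{one}
As $n\to\infty$, uniformly in $p$ and $\Omega$,
\[
\log\det(\Omega+W)=\Psi(\Omega)+\tfrac12\log(\kappa/n)+\sum_{r\ge\kappa}\zeta_j+O_P(1),\qquad
\sum_{r\ge\kappa}\E|\E_j\zeta_j^2-2/r|\le C .
\]
\end{lemma}

\begin{proof}
We may assume $\Omega\succ0$. Indeed, the bounds are uniform, so we can apply them to $\Omega+\eta I$ and let $\eta\downarrow0$. This leaves the $\zeta_j$ unchanged and alters each sum by at most one term.

\medskip\noindent\emph{Step 1: the expected determinant.}
For $H\succ0$ with eigenvalues $h_i$, define numbers $f_r=f_r(H)$, $\beta_r=\beta_r(H)$ and matrices $R_r=R_r(H)$ by
\[
e^z\det(H+zI)=\sum_{r\ge0}f_rz^r,\qquad e^z\operatorname{adj}(H+zI)=\sum_{r\ge1}f_rR_rz^{r-1},\qquad \beta_r=\frac{f_{r-1}}{f_r},
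\]
with $f_{-1}=0$ and $R_0=0$. Differentiating the first series gives $\beta_r+\tr R_r=r$. The formula for a rank-one update of a determinant then gives
\begin{equation}\label{mart}
\frac{(r-1)!\,f_{r-1}(H+uu')}{r!\,f_r(H)}=\frac{\beta_r+u'R_ru}r=1+[R_r/r].
\end{equation}
The sequence $f_r$ is a convolution of log-concave sequences, so $\beta_r$ is nondecreasing. Let a superscript $(i)$ mean that the eigenvalue $h_i$ is deleted. Then $f_r=h_if_r^{(i)}+f_{r-1}^{(i)}$, which implies $\beta_{r-1}^{(i)}\le\beta_r\le\beta_r^{(i)}$. In an eigenbasis of $H$, the matrix $R_r$ is diagonal with entries $\beta_r^{(i)}/(h_i+\beta_r^{(i)})$.

Put $S(z)=z(H+zI)^{-1}$ and $\varphi(z)=z+\tr S(z)$. For $r\ge1$ the preceding facts give
\begin{equation}\label{sand}
0\preceq R_{r-1}\preceq S(\beta_r)\preceq R_r\preceq I,\qquad r-1\le\varphi(\beta_r)\le r,\qquad \|R_r-R_{r-1}\|_1\le1 .
\end{equation}
In particular $\|R_r\|_F^2\le r$. Since $S$ is increasing, also $\|R_r-S(z)\|_1\le2+|\varphi(z)-r|$ for all $z>0$.

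Let $H^{[i]}$ be $H$ without row and column $i$, and pad the matrices $S$ and $R$ built from it with zeros. By the block inversion formula, passing to $H^{[i]}$ lowers $S(z)$ by a matrix of rank one and norm at most $1$. Using the last bound for $H^{[i]}$ at $z=\beta_r(H)$, we get the first of the relations
\begin{equation}\label{minor}
\|R_r(H)-R_{r-1}(H^{[i]})\|_1\le5,\qquad \frac{(R_r)_{ii}}r=\frac{(r-1)!\,f_{r-1}(H^{[i]})}{r!\,f_r(H)} .
\end{equation}
The second is the definition of the adjugate.

Now set
\[
H_j=(\Omega\oplus0)+\sum_{i\le j}u_iu_i',\qquad Q_j=R_r(H_j)/r,\qquad \xi_j=[Q_j].
\]
For $j\ge1$ we have $H_j\succ0$. The matrix $H_0$ has a single zero eigenvalue and will be used only with large indices, so the formulas above extend to it by continuity. Since $\det H_N=N\det(\Omega+W)$ and $f_N(H_0)=f_n(\Omega)$, relation \eqref{mart} yields
\begin{equation}\label{prod}
\det(\Omega+W)=n!\,f_n(\Omega)\prod_{j<N}(1+\xi_j).
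\end{equation}
The function $\varphi$ of $H_0$ equals $N$ at $b$. By \eqref{sand},
\begin{equation}\label{mode}
\beta_N(H_0)\le b\le\beta_{N+1}(H_0).
\end{equation}
The numbers $f_i(\Omega)b^ie^{-b}/\det(\Omega+bI)$, $i\ge0$, form the law of a sum of independent Poisson$(b)$ and Bernoulli$(\pi_1),\dots,$ Bernoulli$(\pi_p)$ variables. Its variance is $\kappa-1$, and by \eqref{mode} it has a mode at $n$. Its largest mass is at least $c\kappa^{-1/2}$ by Chebyshev's inequality. That mass is at most $C\kappa^{-1/2}$ by Fourier inversion, since the characteristic function at $y$ has modulus at most $e^{-(\kappa-1)(1-\cos y)}$. With Stirling's formula,
\begin{equation}\label{mean}
\log\{n!\,f_n(\Omega)\}=\Psi(\Omega)+\tfrac12\log(n/\kappa)+O(1).
\end{equation}

\medskip\noindent\emph{Step 2: ratios of neighbouring martingales.}
Consider positive adapted processes with $X_{j+1}=X_j(1+[M_j])$ and $\tilde X_{j+1}=\tilde X_j(1+[\tilde M_j])$, where $M_j,\tilde M_j$ are known at time $j$ and
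\[
M_j\succeq0,\qquad \|M_j\|_F^2\le1/r,\qquad \|\tilde M_j-M_j\|_F\le C/r .
\]
Let $\rho_j=\tilde X_jX_0/(X_j\tilde X_0)$. Fix $0<\delta\le1/2$, and let $\cG_j$ be the event that $1+[M_i]\ge\delta$ for all $i<j$. We claim that for $j<N$,
\begin{equation}\label{ratio}
\P(\cG_j^c)\le C/r,\qquad \E(\rho_j1_{\cG_j}-1)^2\le C_\delta r^{-1/2}.
\end{equation}
Put $\xi=[M_j]$, $\eta=[\tilde M_j-M_j]$ and $\iota=1\{1+\xi\ge\delta\}$. By Lemma \ref{qf}(d), $\E_j(1-\iota)\le Cr^{-2}$, which gives the first bound. One step multiplies $\rho_j1_{\cG_j}$ by
\[
\Big(1+\frac\eta{1+\xi}\Big)\iota=\Big(1+\eta-\frac{\eta\xi}{1+\xi}\Big)\iota .
\]
We have $\E_j\eta=0$, $\E_j\eta^2\le Cr^{-2}$ and $\E_j\xi^2\le C/r$. So the first two conditional moments of this factor are $1+O_\delta(r^{-3/2})$. Hence the first two moments of $\rho_j1_{\cG_j}$ are $1+O_\delta(r^{-1/2})$, and \eqref{ratio} follows.

We apply \eqref{ratio} twice. Its hypotheses are supplied by \eqref{mart}--\eqref{minor}. First take $X_j=(r+k)!f_{r+k}(H_j)$ and $\tilde X_j=(r+k-1)!f_{r+k-1}(H_j)$. Uniformly in integers $k\ge1$,
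\begin{equation}\label{rho}
\E\min\{1,(\rho_j^{(k)}-1)^2\}\le Cr^{-1/2},\qquad
\rho_j^{(k)}:=\frac{\beta_{r+k}(H_j)/(r+k)}{\beta_{N+k}(H_0)/(N+k)} .
\end{equation}
Next take $X_j=r!f_r(H_j)$ and $\tilde X_j=(r-1)!f_{r-1}(H_j^{[i]})$. From now on $\cG_j$ refers to this $X_j$, for which $M_j=Q_j$. Summing over $i$ and using $\|Q_j\|_F^2\le1/r$, we obtain
\begin{equation}\label{deloc}
\E\Big\{1_{\cG_j}\sum_i(Q_j)_{ii}^2\Big\}\le\frac{C_\delta}N,\qquad
\E\sum_i(Q_j)_{ii}^2\le\frac CN+\frac C{r^2}.
\end{equation}
Fix $r_0$. Use \eqref{ratio} until $r_0$ steps remain, and then use Lemma \ref{qf}(e) with the first bound in \eqref{deloc}. This gives
\begin{equation}\label{good}
\P(\cG_N^c)\le C/r_0+Cr_0\delta^{1/4}+C_\delta r_0N^{-1/4}.
\end{equation}
The right side can be made arbitrarily small by choosing first $r_0$, then $\delta$, then $N$.

\medskip\noindent\emph{Step 3: the steps with $r<\kappa$.}
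For the function $\varphi$ of $H_0$ and $z\ge b$, termwise comparison gives $\varphi(z)-N\ge(\kappa-1)(1-b/z)$. By \eqref{sand} and \eqref{mode},
\[
\beta_{N+1}(H_0)/\beta_{N+k}(H_0)\ge1-k/(\kappa-1).
\]
Fix $j$, and let $S,\varphi,R_r$ refer to $H_j$. Put $z_1=\beta_{r+1}(H_j)$, $z_2=\beta_{2r+2}(H_j)$ and $\gamma=(1-2z_1/z_2)_+$. Then
\[
\frac{2z_1}{z_2}\ge\frac{\rho_j^{(1)}}{\rho_j^{(r+2)}}\Big(1-\frac{r+2}{\kappa-1}\Big).
\]
As $\gamma\le1$, \eqref{rho} gives $\E\gamma\le C(r/\kappa+r^{-1/4})$. The function $\varphi$ is nonnegative, increasing and concave, so $\varphi(2z_1)\ge(1-\gamma)\varphi(z_2)\ge(1-\gamma)(2r+1)$. Also $R_r\preceq S(z_1)$ and $S(z)^2\preceq2S(z)-S(2z)$. Therefore
\[
\|R_r\|_F^2\le2\varphi(z_1)-\varphi(2z_1)\le1+(2r+1)\gamma .
\]
Thus $\E\xi_j^2\le C(\kappa^{-1}+r^{-5/4})$, and
\begin{equation}\label{late}
\sum_{r<\kappa}\E\xi_j^2\le C .
\end{equation}

\medskip\noindent\emph{Step 4: the steps with $r\ge\kappa$.}
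Let $\cU$ be a deterministic subspace and $s=\dim\cU-j\ge1$. Given $\Pi=\Pi_j^{\cU}\ne0$, the dimension fails to drop at the next step only if $\Pi u=0$. This has probability at most $Cs^{-2}$ by Lemma \ref{qf}(d). The inequality $1/y\ge(2-y/s)/s$, used at $y=|\Pi u|^2$, gives
\[
\Pi_{j+1}^{\cU}\preceq\Pi-s^{-1}(1-[\Pi/s])\,\Pi uu'\Pi .
\]
By Lemma \ref{qf}(a) and the Cauchy--Schwarz inequality, $\E_j\Pi_{j+1}^{\cU}\preceq(1-s^{-1}+Cs^{-3/2})\Pi$. Iterating,
\begin{equation}\label{proj}
\P(\Pi_j^{\cU}=0)\le C/s,\qquad \E\Pi_j^{\cU}\preceq\frac{Cs}{\dim\cU}\,\Pi_0^{\cU}.
\end{equation}
Choose $\cU\subset\mathcal V$ by discarding those $v_i$ with $\pi_i<1/2$. The sum of all $\pi_i$ below $1/2$ is at most $2\sum_i\pi_i(1-\pi_i)$, so $N-2\kappa\le\dim\cU\le N$. For the retained indices, $\chi_i/b=(1-\pi_i)/\pi_i\le4\pi_i(1-\pi_i)$. Hence $\tr(H_0\Pi_0^{\cU})\le4b\kappa$.

Let $r\ge4\kappa$. By \eqref{proj},
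\[
\E\tr(H_j\Pi_j^{\cU})=\E\tr(H_0\Pi_j^{\cU})\le Cb\kappa r/N .
\]
By \eqref{mode}, \eqref{rho} and \eqref{proj}, outside an event of probability $Cr^{-1/2}$ we have $z_1\ge br/(2N)$ and $0\ne\Pi_j^{\cU}\preceq\Pi_j$. Moreover $\|S(z_1)-R_r\|_1\le1$ and $I-S(z_1)\preceq H_j/z_1$. Outside that event, therefore,
\[
\|R_r-\Pi_j\|_F^2\le2r-2\tr(R_r\Pi_j^{\cU})\le4\kappa+2+\frac{4N}{br}\tr(H_j\Pi_j^{\cU}).
\]
The left side never exceeds $2r$. So, for all $r\ge1$,
\begin{equation}\label{early}
\E\|R_r(H_j)-\Pi_j\|_F^2\le C(\kappa+r^{1/2}).
\end{equation}

\medskip\noindent\emph{Step 5: summation.}
Put $a_r=N^{-1}+\kappa r^{-2}+r^{-3/2}$. Both $\sum a_r$ and $\sum(a_r/r)^{1/2}$, taken over $\kappa\le r\le N$, are bounded. Let
\[
\eta_j=\xi_j-\zeta_j=[Q_j]_{\rm d}+[Q_j-\Pi_j/r]_{\rm o}.
\]
By \eqref{deloc} and \eqref{early}, $\E\eta_j^2\le Ca_r$. Also $\E_j\zeta_j^2=2r^{-2}\{\tr\Pi_j-\sum_i(\Pi_j)_{ii}^2\}$, and $\E(r-\tr\Pi_j)\le C\kappa$ by \eqref{proj}. So \eqref{deloc} and \eqref{early} also give $\E|\E_j\zeta_j^2-2/r|\le Ca_r$. This proves the second assertion of the lemma. Together with $\E\zeta_j^4\le Cr^{-2}$ it yields
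\[
\sum_{r\ge\kappa}\zeta_j^2=2\log(n/\kappa)+O_P(1).
\]
On $\cG_N$ we have $|\log(1+\xi_j)-\xi_j|\le C_\delta\xi_j^2$. There we also have $|\log(1+\xi_j)-\xi_j+\xi_j^2/2|\le C_\delta\min\{\xi_j^2,|\xi_j|^3\}$, and consequently
\[
|\log(1+\xi_j)-\xi_j+\zeta_j^2/2|\le C_\delta(\eta_j^2+|\eta_j\zeta_j|+|\zeta_j|^3).
\]
The sum of the right side over $r\ge\kappa$ has bounded expectation. By \eqref{late}, the same is true of $\sum_{r<\kappa}\xi_j^2$. The martingales $\sum_{r<\kappa}\xi_j$ and $\sum_{r\ge\kappa}\eta_j$ are bounded in $L^2$. In view of \eqref{good},
\[
\sum_{j<N}\log(1+\xi_j)=\sum_{r\ge\kappa}\zeta_j-\log(n/\kappa)+O_P(1).
\]
Combining this with \eqref{prod} and \eqref{mean} proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{crit}}

We return to two samples. Let $\zeta_{1j}$ be the variables of Lemma \ref{one} for the first sample and a fixed ordered eigenbasis of $(G'G)^{-1}$. Let $\zeta_{2j}$ be those for the second sample and $GG'$. Evaluate $k,b_l,\kappa_l$ at $\theta(t)$. For the first sample and $\Omega=(b_2/t)(G'G)^{-1}$, the parameters $(b,\kappa)$ are $(b_1,\kappa_1)$. For the second sample and $\Omega=tb_1GG'$, they are $(b_2,\kappa_2)$. This gives all the assertions except the expansion of $Z(t)$.

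By symmetry assume $b_2\ge b_1$, so that $b_2\ge\varepsilon n/2$. Consider the convex function
\[
g(h)=\log\det(tW_1+b_2e^h\Sigma_2).
\]
For $|h|\le1$ apply Lemma \ref{one} to the first sample with $\Omega=(b_2e^h/t)(G'G)^{-1}$. The root $b$ lies between $b_1$ and $b_1e^h$, so $\kappa\asymp\kappa_1$. Since $\E\zeta_{1j}^2\le2/r$, replacing $\kappa$ by $\kappa_1$ costs $O_P(1)$. For each deterministic sequence $h\in[-1,1]$ we thus have
\begin{gather}
g(h)=\psi(h)+\tfrac12\log(\kappa_1/n)+\sum_{r\ge\kappa_1}\zeta_{1j}+O_P(1),\label{gh}\\
\psi(h)=\min_{z>0}\{\log\det(tz\Sigma_1+b_2e^h\Sigma_2)+z-n_1\log z\}+n_1\log n_1-n_1 .\notag
\end{gather}
The choice $z=b_1$ is optimal at $h=0$, and it shows that $\psi(h)\le\psi(0)+(p-k)h+ph^2$. The other explicit terms in \eqref{gh} do not depend on $h$. By convexity,
\[
hg'(0)\le g(h)-g(0)\le(p-k)h+ph^2+O_P(1).
\]
Taking $h=\pm n^{-1/2}$ gives $g'(0)=p-k+O_P(n^{1/2})$.

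Now put $\tilde g(h)=g(h)+b_2e^h-n_2(h+\log b_2)$. Then $\tilde g'(0)=O_P(n^{1/2})$, and $\tilde g''\ge cn$ on $[-1,1]$. With probability tending to one, $\tilde g$ therefore has a minimizer $h_*=O_P(n^{-1/2})$, and $\tilde g(h_*)=\tilde g(0)+O_P(1)$.

Condition on the first sample, and apply Lemma \ref{one} to the second with $\Omega=tA_2^{-1}W_1(A_2^{-1})'$. The root is $b=b_2e^{h_*}$, which is at least $cn$ with probability tending to one. So the logarithmic term and the martingale in that lemma are $O_P(1)$. As the lemma is uniform in $\Omega$,
\[
\log\det(tW_1+W_2)=\tilde g(0)+n_2\log n_2-n_2+O_P(1).
\]
Insert \eqref{gh} at $h=0$ and use \eqref{free}. By \eqref{Kord}, $K(\theta,\theta)\asymp\kappa_1/n$, and we get $Z(t)=\sum_{r\ge\kappa_1}\zeta_{1j}+O_P(1)$. Finally $\sum_{r\ge\kappa_2}\zeta_{2j}=O_P(1)$, because $\kappa_2\ge\varepsilon n/2$. \qed

\subsection{Proof of Corollary \ref{cor1} and Proposition \ref{prop}}

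If all the $\tau_i$ are equal, then $\pi_i=k/p$, and hence $\kappa_l(\theta_l)\asymp n\varrho_l$ for $l=1,2$. Under $H_0$ all other $\kappa_l(\theta_\al)$ are of order $n$. By \eqref{Kord}, $K(\theta_l,\theta_l)\asymp\varrho_l$ for $l=1,2$, while all other $K(\theta_\al,\theta_\beta)$ are of order one. Since $\Lambda=O(1)$, Corollary \ref{cor1} follows from Theorem \ref{th1}.

For the proposition take $A_1=e^{x/2}A_2$. Then $F=kx+\phi(k)$, where $\phi(k)=p\,\mathsf h(k/p)-\sum_lb_l\log b_l$ is strictly concave in $k$. The equation for $\theta_0$ reads $x+\phi'(k_0)=0$, that is,
\[
k_0(n_2-p+k_0)=e^x(n_1-k_0)(p-k_0).
\]
Hence the derivative of $\sum w_\al F(\theta_\al)$ in $x$ is $c_1k_1+c_2k_2-k_0(x)$. It decreases strictly from $c_1(k_1-k_2)$ to $-c_2(k_1-k_2)$ as $x$ runs through $\mathbb R$. At $x=0$ it equals $c_2(p-n_2)_+-c_1(p-n_1)_+$, which is $(c_1-c_2)(n-p)$ when $p$ exceeds both $n_l$. Under the hypotheses, this value divided by $n$ has a nonzero limit.

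The displayed equation is homogeneous in $(k_0,p,n_1,n_2)$. So, locally uniformly in $x$, $k_0(x)/n$ converges to a strictly increasing function whose range is the open interval between $\lim k_2/n$ and $\lim k_1/n$. As $\gamma_l\ne1$, all $\kappa_l(\theta_\al)$ are of order $n$, and all $\log K(\theta_\al,\theta_\beta)$ are bounded, again locally uniformly.

It follows that $\{m_n(x)-m_n^0\}/n$ converges locally uniformly to a strictly concave function. This limit vanishes at $0$, has nonzero slope there, and tends to $-\infty$ at both ends. It therefore changes sign at a second zero $x_*\ne0$. Since $m_n(x)$ is continuous, for large $n$ there are $x_n\to x_*$ with $m_n(x_n)=m_n^0$. At $\tau_{(n)}=e^{x_n}$ both $\nu_n$ and $\nu_n^0$ are of order one. By Corollary \ref{cor2} the power is $2\Phi(-z\nu_n^0/\nu_n)+o(1)$, which is bounded away from one. \qed

\end{document}
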